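# Signed Graphical Event Models: Efficient Structure Learning without Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkesian graphical event models gain tractability by making the parents of a label act additively. We show that additivity can be dropped if every edge has a sign. We consider $M$ labels with in-degree at most $d$, intensities bounded above and away from zero, a minimum edge strength, and a uniform bound on the error of discretizing time. Suppose that all edges are excitatory, or that each edge is excitatory or inhibitory and the mean effect of an event on a busy background is at most a constant times its effect on a quiet one. The intensities are otherwise arbitrary. We recover the directed graph exactly from $O(\log M)$ independent streams, each started from an empty history, in $O(M^2\log M)$ operations. The exponent does not depend on $d$, although the constants grow very quickly with it. Cycles and hubs are allowed, and no stability, faithfulness or eigenvalue condition is imposed. For stable, time-homogeneous excitatory models with finite memory, one stream of length $O(\log M)$ suffices. Without signs, we construct window-based models that satisfy all the other assumptions and whose graphs are as hard to learn as sparse noisy parities.

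**Keywords:** Computational complexity; Event streams; Granger causality; Graphical event models; Hawkes processes; Structure learning

## 1. Introduction

Causes in event data often act jointly. A service may fail only after two warnings coincide, and a treatment may suppress a symptom only in the presence of another. When there are many event types, we face the following question: *Which forms of joint influence still allow the dependence graph to be found without trying every candidate set of parents?*

Graphical event models (GEMs) let the intensity of each label depend on the histories of its parents (Didelez, 2008; Meek, 2014). Piecewise-constant, timescale and proximal GEMs allow general interactions among parents (Gunawardana et al., 2011; Gunawardana and Meek, 2016; Bhattacharjya et al., 2018). With $M$ labels and in-degree $d$, exhaustive search in these models examines on the order of $M^{d+1}$ families. Greedy search is cheaper, but it needs the parents to be detectable one at a time, which is a faithfulness condition. Yu et al. (2020) introduced Hawkesian GEMs (HGEMs), whose effects are additive and excitatory, so that the number of parameters is linear in the number of edges. They search for the structure with exponential kernels and then refit with Gaussian kernels. In their experiments the exponential search also worked when the true kernels were Gaussian.

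We prove that a two-step scheme of this kind, with a different score, works far outside the additive class. What it needs is that the direction of each parent's influence does not depend on the context. Under sparsity, bounded rates, a minimum edge strength and a resolution condition (Assumptions 1–3), we obtain three results.

- If edges have signs (Assumption 4, which includes a comparability condition when inhibition is present), the graph can be learned from $O(\log M)$ streams with empty initial history in $O(M^2\log M)$ operations (Theorem 2).
- If the model is excitatory, stable, time-homogeneous and of finite memory, the same holds for one stream of length $O(\log M)$ (Theorem 3).
- If only the sign requirement is removed, structure learning is at least as hard as learning $(d-2)$-sparse parities with noise, which is conjectured to take time $M^{\Omega(d)}$ (Theorem 4).

Existing high-dimensional guarantees for Hawkes processes concern additive intensities, possibly passed through a known link (Hansen et al., 2015; Cai et al., 2024; Linkerhägner et al., 2026). Mossel and Sridhar (2026) recover the undirected graph of a sparse nonstationary linear Hawkes process from polylogarithmic observation time, using the jump of its kernels at lag zero. Chen et al. (2017) screen the edges of a mutually exciting linear process by cross-covariance, and our single-stream result builds on their idea. To our knowledge, Theorem 2 is the first guarantee for a nonparametric, non-additive class of GEMs that assumes no faithfulness and whose running time has an exponent independent of $d$.

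Related questions have been studied for discrete variables. Monotone functions of a few independent bits are easily learned by correlation (see Mossel et al., 2004). Our inputs are dependent through an unknown cyclic network, and removing that confounding is the main difficulty. Sparse Ising models can be learned in near-quadratic time (Bresler, 2015), whereas higher-order Markov random fields face a noisy parity barrier (Klivans and Meka, 2017). Gaitonde et al. (2024) bypass this barrier by observing Glauber dynamics. Theorem 4 shows that observation in continuous time does not remove it for GEMs.

Section 2 defines signed GEMs and relates them to exponential kernels. Section 3 gives the algorithms and their guarantees, Section 4 gives the hardness result, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Signed Graphical Event Models

### 2.1 Problem Setup

Let $\mathcal E$ be a set of $M\ge2$ labels, all observed. A configuration $x$ is a finite set of pairs $(k,s)$, each consisting of a label and a time. We write $x^{-K}$ for $x$ with all events of the labels in $K$ deleted, and
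$$D_{k,s}g(x)=g(x+(k,s))-g(x)$$
for the effect on $g$ of one extra event.

In a GEM, the stream $N$ has conditional intensities $\lambda_e(t)=f_e(t,N)$. The measurable function $f_e(t,x)$ depends only on the events of $x$ before $t$ whose labels lie in $\mathrm{Pa}(e)$. Self-loops are allowed. Every stream starts at time $0$ with an empty history. Unless stated otherwise, streams have length one, which fixes the unit of time.

Let $\Pi_c$ consist of independent Poisson processes of rate $c$, one for each label, and put $\|g\|_c=E|g(\Pi_c)|$. For $L$ a power of two, set $\delta=1/L$, $t_\ell=\ell\delta$ and $B_\ell=[t_\ell,t_{\ell+1})$. The *occupancy* of a label in a bin is the indicator that it occurs there.

### 2.2 Model Description

**Assumption 1 (Sparsity and Bounded Rates)** *For all $e$, $|\mathrm{Pa}(e)|\le d$ and $0<a\le f_e\le b$.*

**Assumption 2 (Resolution)** *There is a sequence $\omega(L)\to0$ such that, for all $e$ and $L$, some function $f_e^L$ with values in $[a,b]$ satisfies*
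$$\int_0^1\|f_e(t,\cdot)-f_e^L(t,\cdot)\|_b\,dt\le\omega(L).$$
*For $t\in B_\ell$, it depends only on $\ell$ and on the occupancies of $\mathrm{Pa}(e)$ in earlier bins.*

**Assumption 3 (Edge Strength)** *For every $k\in\mathrm{Pa}(e)$,*
$$I_k(f_e):=\int_0^1E\big|f_e(t,\Pi_a)-f_e(t,\Pi_a^{-\{k\}})\big|\,dt\ge\varepsilon>0 .$$

**Assumption 4 (Signs)** *Every edge $k\to e$ has an unknown sign $\sigma_{ek}\in\{-1,1\}$ such that $\sigma_{ek}D_{k,s}f_e(t,x)\ge0$ for all $s,t,x$. In addition, at least one of the following holds.*

*(i) All signs are $+1$.*

*(ii) For some $\Gamma\ge1$, all edges and all $s<t$,*
$$\|D_{k,s}f_e(t,\cdot)\|_b\le\Gamma\,\|D_{k,s}f_e(t,\cdot)\|_a. \tag{1}$$

We set $\Gamma=1$ in case (i), and write $\kappa=\exp(bd)$ throughout. Any fixed bounded model satisfies Assumption 2 for some $\omega$, by martingale convergence. The role of that assumption is to make the bounds uniform. Condition (1) limits effects that appear only when very many events occur together. Two families illustrate these conditions.

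*Window models.* Suppose that $f_e$ is any table of event counts, truncated at $q$, in at most $q$ disjoint lag intervals per parent. The intervals may be unknown. This covers proximal and timescale GEMs. Occupancies determine these counts unless two events of a label share a bin or an event lies within $2\delta$ of an interval endpoint, so $\omega(L)=O(1/L)$. Each value of a truncated count is at most $\exp(a)(b/a)^q$ times as likely under $\Pi_b$ as under $\Pi_a$. Hence (1) always holds, with $\Gamma=[\exp(a)(b/a)^q]^{dq}$.

*Non-additive Hawkes models.* Let $f_e=F_e((X_k)_{k\in\mathrm{Pa}(e)})$, where $X_k=\int_{[0,t)}\nu_{ek}(t-s)\,dN_k(s)$ and the kernels are exponential or Gaussian with height at most one. Let $F_e$ take values in $[a,b]$ and be monotone and $\Lambda$-Lipschitz in each argument. The kernels have bounded variation, so again $\omega(L)=O(1/L)$. Case (i) covers every increasing $F_e$, including an HGEM clipped at $b$ and the pure conjunction $a+(b-a)\prod_k\min(1,X_k)$. With mixed signs, (1) holds with $\Gamma=\Lambda^2\kappa$ if each event changes $f_e$ by at least $\nu_{ek}(t-s)/\Lambda$ on an empty history.

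### 2.3 Relationship to Exponential Kernels

Fix $\beta=4db^2\kappa^3\Gamma/a$. For a label $k$ and a set $S$ with $|S|<d$ and $k\notin S$, define
$$Z_k(t)=\int_{[0,t)}\exp(-\beta(t-s))\,\big(dN_k(s)-\lambda_k(s)\,ds\big),$$
$$W_S(t)=\prod_{j\in S}\Big[\exp\Big(\int_0^t(\lambda_j(s)-a)\,ds\Big)\prod_{(j,s)\in N,\ s<t}\frac a{\lambda_j(s)}\Big].$$
Here $Z_k$ is the exponential feature of an HGEM, applied to the residual of label $k$. The weight $W_S\in(0,\kappa]$ is the likelihood ratio of the intervention that turns the labels in $S$ into independent Poisson processes of rate $a$. Such weights are used in continuous-time causal inference (Røysland, 2012), and residuals are used in local independence testing (Christgau et al., 2023). The *score* of $k$ for $e$ given $S$ is
$$\tau_{ek}(S,t)=E\big[W_S(t)Z_k(t)\lambda_e(t)\big].$$

**Proposition 1 (Exponential Scores Detect Missing Parents)** *Under Assumptions 1 and 4, there is $C=C(a,b,d,\Gamma)$ such that the following hold for all $e$ and $t\le1$.*

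*(a) If $|S|<d$, then $\sum_{k\notin S}|\tau_{ek}(S,t)|\le b^2d\kappa$.*

*(b) Let $\emptyset\ne K\subseteq\mathrm{Pa}(e)$. Put $S=\emptyset$ in case (i) and $S=\mathrm{Pa}(e)\setminus K$ in case (ii). Then*
$$E\big|f_e(t,N)-f_e(t,N^{-K})\big|\le C\sum_{k\in K}\sigma_{ek}\,\tau_{ek}(S,t).$$

By (a), few labels have large scores, even in a graph with hubs. By (b), missing parents cannot matter unless one of them has a large score. Indirect paths may cancel the direct effect of an individual parent, but a fast enough exponential decay prevents this from happening to all missing parents at once.

## 3. Learning Signed GEMs

### 3.1 Overview

Proposition 1 appears circular, since the scores involve the intensities we want to learn. However, the weights and residuals at time $t$ involve only intensities before $t$. We therefore sweep through the bins, searching and refitting all labels at each step. The bound in Proposition 1(b) is linear in the scores, and this lets Gronwall's inequality control the accumulated error.

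We write $\mathbb P_n$ for the average over $n$ streams, and $Y_{e,\ell}$ for $L$ times the occupancy of $e$ in $B_\ell$.

### 3.2 Parameter Learning

For a pool of labels $\mathcal C$, let $\mathcal F_\ell(\mathcal C)$ be the finite family of functions that take values in $\{a+i(b-a)\delta:0\le i\le L\}$ and depend only on the occupancies, in $B_0,\dots,B_{\ell-1}$, of at most $d$ labels of $\mathcal C$. We estimate $f_e$ on $B_\ell$ by
$$\hat g\in\operatorname*{argmin}_{g\in\mathcal F_\ell(\mathcal C)}\ \max_{g',g''\in\mathcal F_\ell(\mathcal C)}\Big|\mathbb P_n\big[\operatorname{sign}(g'-g'')(Y_{e,\ell}-g)\big]\Big|. \tag{2}$$
This is the minimum-distance method of Yatracos (1985). We use it because its $L^1$ error is linear in the best achievable $L^1$ error.

### 3.3 Structure Learning

Let $\hat W_S$ and $\hat Z_k$ be computed from the intensities already fitted on $[0,t_\ell)$, and put
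$$\hat\tau_{ek}(S,\ell)=\mathbb P_n\big[\hat W_S(t_\ell)\hat Z_k(t_\ell)Y_{e,\ell}\big].$$
Let $\mathrm{Top}(S)$ contain the $L$ labels outside $S$ with the largest $|\hat\tau_{ek}(S,\ell)|$, or all of them if there are fewer than $L$.

**Algorithm 1** Forward Search for label $e$ and bin $\ell$

1. Set $\mathcal C_0=\emptyset$.
2. For $i=0,\dots,d-1$, set $\mathcal C_{i+1}=\mathcal C_i\cup\bigcup\{\mathrm{Top}(S):S\subseteq\mathcal C_i,\ |S|<d\}$.
3. **Return** the pool $\mathcal C_d$.

The size of the pool is bounded in terms of $d$ and $L$ alone.

### 3.4 Two-Step Learning Approach

**Algorithm 2** Learning Signed GEMs

1. For $\ell=0,\dots,L-1$ in order, and for every $e\in\mathcal E$:
   - **Step 1:** Find a pool by Algorithm 1.
   - **Step 2:** Fit $\hat f_e$ on $B_\ell$ by (2).
2. **Return** the graph with an edge $k\to e$ whenever $I_k(\hat f_e)>\varepsilon/2$.

**Theorem 2 (Multiple Streams)** *There are $L$ and $C_*$, depending only on $(a,b,d,\Gamma,\omega,\varepsilon)$, with the following property. Let $0<\alpha<1$, and observe $n\ge C_*\log(M/\alpha)$ independent streams, with empty initial history, from a GEM satisfying Assumptions 1–4. Then Algorithm 2 returns its directed graph with probability at least $1-\alpha$. After one pass through the data, it uses at most $C_*M^2n$ arithmetic operations.*

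The order $\log M$ is optimal as soon as the class contains a model with a single edge between distinct labels. Varying the parent of that edge gives $M-1$ models whose pairwise Kullback–Leibler divergences per stream are bounded, and Fano's inequality applies.

We next consider one long stream. A GEM is *homogeneous with unit memory* if $\lambda_e(t)=f_e(X_t)$, where $X_t$ is the part of $N$ in $[t-1,t)$, shifted to $[0,1)$. For such models we read Assumptions 2 and 3 without the time integral, with $f_e^L$ depending on the occupancies in all $L$ bins.

**Assumption 5 (Stability)** *An extra event of label $k$ at lag $u\in(0,1]$ changes $f_e$ by at most $\phi_{ek}(u)$. All row sums and column sums of the matrix $\Phi=(\int_0^1\phi_{ek})$ are at most $\rho<1$.*

**Theorem 3 (Single Stream)** *Let a homogeneous GEM with unit memory satisfy Assumptions 1–3, 4(i) and 5, and let $0<\alpha<1$. There is $C_*=C_*(a,b,d,\rho,\omega,\varepsilon)$ such that its graph can be recovered with probability at least $1-\alpha$ from one stream of length $T\ge C_*\log(M/\alpha)$. After one pass through the data, this takes at most $C_*M^2T$ arithmetic operations.*

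## 4. Hardness without Signs

In the *$r$-sparse noisy parity problem* with bias $\theta\in(0,1)$, one receives independent pairs $(z,y)\in\{\pm1\}^m\times\{\pm1\}$. The vector $z$ is uniform and $E[y\mid z]=\theta\prod_{j\in J}z_j$. The task is to find the $r$-element set $J$. For fixed $\theta$, it is conjectured that no algorithm runs in time $C(r)m^{o(r)}$. See Valiant (2015) for an algorithm that improves on enumeration by a constant factor in the exponent.

Take labels $1,\dots,m,e_+,e_-$, and set $w=1/3$ and $\mu=3\log2$. Labels $1,\dots,m$ are independent Poisson processes of rate $\mu$. Let $z_j(t)=-1$ if $j$ occurs in $[t-w,t)$, and $z_j(t)=1$ otherwise. Let $G(t)$ indicate that the latest event before $t$ with label $e_+$ or $e_-$ exists and lies in $[t-2w,t-w)$. Define
$$\lambda_{e_\pm}(t)=\mu\Big(1\pm\theta\,G(t)\prod_{j\in J}z_j(t)\Big). \tag{3}$$
The two rates have a constant sum, so waiting times reveal nothing about the parity. The gate $G$ ensures that no part of the input is read twice.

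**Theorem 4 (Parity Barrier)** *Model (3) is a window model with $M=m+2$ and $d=r+2$. It satisfies Assumptions 1–3 and condition (1), with constants depending only on $r$ and $\theta$. It satisfies Assumption 5 if $\theta\le1/(4\mu d)$. Moreover:*

*(a) The labels in any set that does not contain all of $J$ are independent Poisson processes of rate $\mu$.*

*(b) Any collection of independent streams of total length $T$ can be simulated exactly from at most $3T$ noisy parity examples, without knowledge of $J$. For streams of length at least one, the expected number of operations is $O(MT)$.*

*Hence, under the sparse noisy parity conjecture, no algorithm recovers these graphs with probability $2/3$ using observation time and running time $C(d)M^{o(d)}$.*

Part (a) is unconditional. Any score or test based on fewer than $r$ labels sees exactly the same law as under the empty graph. The reduction also applies to proximal GEMs observed through a single stream (Appendix A.5).

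## 5. Conclusion and Future Work

Under our assumptions, signs on the edges allow structure learning in near-quadratic time, however the parents interact. Without signs, even window models encode noisy parities.

The results have three limitations. The constants are iterated exponentials in $d$, so the algorithms settle the dependence on $M$ but are not practical as stated. The upper bound on the rates excludes unclipped linear Hawkes processes. Finally, our single-stream theorem requires excitation and stability. Whether general signed GEMs can be learned efficiently from one stream remains open.

## Appendix A. Proofs

Throughout, $C$ denotes a constant that depends only on $a,b,d,\Gamma$, and also on $\rho$ in Section A.4. A constant $C_L$ may depend on $L$ as well.

### A.1 Preliminaries

We use the Poisson embedding of Brémaud and Massoulié (1996). Let $\xi$ be a unit-rate Poisson process of *noise points* $(k,s,v)\in\mathcal E\times[0,\infty)\times[0,b]$. Taken in time order, a noise point becomes the event $(k,s)$ if $v\le f_k(s,N)$. Let $\mathcal H_s$ be the $\sigma$-field generated by the noise before $s$. A process is *admissible* if it is obtained by thinning $\xi$ at predictable rates in $[a,b]$.

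We also use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\xi$ with intensity measure $dz$ and $h\ge0$,
$$E\sum_{z\in\xi}h(z,\xi)=\int Eh(z,\xi+z)\,dz.$$

**Lemma 5** *Let $N$ be admissible, and let $g$ depend on $p$ labels during a time interval of length at most one. Then*
$$\exp(-bp)\|g\|_a\le E|g(N)|\le\exp(bp)\|g\|_b.$$

**Proof** In their own filtration, these labels have intensities that are conditional expectations of the original ones, and hence lie in $[a,b]$. By the point process likelihood formula, the density of a configuration $x$ lies between $a^{|x|}\exp(-bp)$ and $b^{|x|}$. The density of $\Pi_a$ is at most $a^{|x|}$, and that of $\Pi_b$ is at least $b^{|x|}\exp(-bp)$. ■

**Lemma 6** *Let $\xi$ be a Poisson process whose points have distinct times, let $B$ be a region of intensity measure at most $bd$, and let $F$ be bounded. Then*
$$E|F(\xi\setminus B)|\le\kappa E|F(\xi)|,\qquad E|F(\xi)-F(\xi\setminus B)|\le\kappa\int_BE|D_zF(\xi)|\,dz .$$

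**Proof** The process $\xi\setminus B$ has the law of $\xi$ given that $B$ is empty, an event of probability at least $1/\kappa$. This proves the first bound. Let $B_z$ be the part of $B$ at or after the time of $z$. Restoring the points of $B$ in time order gives
$$|F(\xi)-F(\xi\setminus B)|\le\sum_{z\in\xi\cap B}|D_zF(\xi\setminus B_z)|.$$
Apply the Mecke formula, and then the first bound to $D_zF$ and $B_z$. ■

**Lemma 7** *Suppose that all empirical means in (2) are within $\delta$ of their expectations. Let $\bar Y$ be the conditional mean of the response $Y$ given a $\sigma$-field for which all candidates are measurable. Then every candidate $h$ satisfies*
$$E|\hat g-h|\le2E|h-\bar Y|+2\delta,$$
*where $\hat g$ is held fixed in the expectation.*

**Proof** The criterion at $h$, and hence at $\hat g$, is at most $E|h-\bar Y|+\delta$. With $\psi=\operatorname{sign}(\hat g-h)$,
$$E|\hat g-h|=E[\psi(Y-h)]-E[\psi(Y-\hat g)]\le E|h-\bar Y|+\big(E|h-\bar Y|+2\delta\big).\qquad■$$

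### A.2 Proof of Proposition 1

**Proof** Write $f=f_e(t,\cdot)$ and $\chi(s)=\exp(-\beta(t-s))$. Let $\tilde N$ be the process built from $\xi$ after replacing $f_j$ by the constant $a$ for all $j\in S$. Its law on $[0,t)$ has density $W_S(t)$ with respect to that of $N$. Let $\tilde N^{k,s}$ be built in the same way, with an event $(k,s)$ forced.

Adding a noise point $(k,s,v)$ changes $\tilde N$ to $\tilde N^{k,s}$ if $v\le f_k(s,\tilde N)$, and otherwise changes nothing. The Mecke formula therefore gives
$$\tau_{ek}(S,t)=\int_0^t\chi(s)\,E\Big[f_k(s,\tilde N)\big(f(\tilde N^{k,s})-f(\tilde N)\big)\Big]ds. \tag{4}$$

*Part (a).* Every discrepancy between $\tilde N^{k,s}$ and $\tilde N$, other than the forced event, occurs at a noise point and requires an earlier discrepancy at a parent label. A discrepancy on $\mathrm{Pa}(e)$ thus requires a walk $k=j_0\to\dots\to j_p\in\mathrm{Pa}(e)$, with $p\ge0$, and noise points of $j_1,\dots,j_p$ at increasing times in $[0,1]$. For a given walk, this has probability at most $b^p/p!$. Over all starting labels there are at most $d^{p+1}$ such walks. By (4),
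$$\sum_{k\notin S}|\tau_{ek}(S,t)|\le b^2\sum_{p\ge0}d^{p+1}b^p/p!=b^2d\kappa.$$

*Part (b), case (i).* Here $\tilde N=N$. Induction over the noise points shows that $N(\xi)$ increases with $\xi$, and hence so does $F(\xi)=f(N(\xi))$. Let $B=K\times[0,t)\times[0,b]$. Before time $t$ we have $N(\xi\setminus B)\subseteq N(\xi)^{-K}$. By Lemma 6,
$$E|f(N)-f(N^{-K})|\le E[F(\xi)-F(\xi\setminus B)]\le\kappa\int_BE[D_zF]\,dz.$$
Since $D_zF\ge0$ and $\chi\ge\exp(-\beta)$, equation (4) bounds this by $\kappa\exp(\beta)\sum_{k\in K}\tau_{ek}(\emptyset,t)$.

*Part (b), case (ii).* Put $u_k(s)=\|D_{k,s}f\|_a$ and $u=\sum_{k\in K}u_k$. Let $x^{[s]}$ be $x$ with the events of $K$ in $[s,t)$ deleted. For every admissible $N'$, Lemma 5, Lemma 6 applied to $\Pi_b$, and (1) give
$$E|f(N')-f(N'^{[s]})|\le b\kappa^2\Gamma\int_s^tu(r)\,dr. \tag{5}$$

Fix $k\in K$ and $s<t$. Let $N'$ be $\tilde N^{k,s}$ with the forced event removed and all its consequences kept. This process is admissible, and
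$$f(\tilde N^{k,s})-f(\tilde N)=D_{k,s}f(N')+\big(f(N')-f(\tilde N)\big).$$
The first term has sign $\sigma_{ek}$. By Lemma 5, its mean absolute value is at least $u_k(s)/\kappa$.

For the second term, $N'$ and $\tilde N$ agree before time $s$, and they agree on $S$ at all times. Since $\mathrm{Pa}(e)=S\cup K$, we have $f(N'^{[s]})=f(\tilde N^{[s]})$. The mean absolute value of the second term is therefore at most twice the right side of (5).

Insert these bounds in (4), use $a\le f_k\le b$, and sum over $k\in K$:
$$\sum_{k\in K}\sigma_{ek}\tau_{ek}(S,t)\ge\frac a\kappa\int_0^t\chi u-2db^2\kappa^2\Gamma\int_0^t\chi(s)\int_s^tu(r)\,dr\,ds.$$
Since $\int_0^r\chi\le\chi(r)/\beta$, the double integral is at most $\beta^{-1}\int_0^t\chi u$. Our choice of $\beta$ yields
$$\sum_{k\in K}\sigma_{ek}\tau_{ek}(S,t)\ge\frac a{2\kappa}\int_0^t\chi u\ge\frac{a\exp(-\beta)}{2\kappa}\int_0^tu.$$
Combine this with (5) for $N'=N$ and $s=0$. ■

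### A.3 Proof of Theorem 2

**Proof** *Step 1: concentration.* Every fitted intensity is assembled from the families $\mathcal F_\ell(\mathcal E)$, each of size at most $C_LM^d$. So every statistic that the algorithm might average belongs to a deterministic family of size at most $M^{C_L}$. Each statistic is bounded by $C_L(1+n_k)$, where $n_k$ is the number of events of some label $k$. This count is stochastically dominated by a Poisson variable $V$ of mean $b$.

Apply Bernstein's inequality for sub-exponential variables and a union bound. If $n\ge C_L\log(M/\alpha)$, then with probability at least $1-\alpha$ all these averages are within $\delta$ of their means. We work on this event. Expectations below refer to a fresh stream, with the fitted functions held fixed.

*Step 2: error of the scores.* Write $\hat\lambda_j(t)=\hat f_j(t,N)$ and define
$$H_\ell=\max_j\int_0^{t_\ell}E|\hat\lambda_j(t)-\lambda_j(t)|\,dt,\qquad\bar\tau_{ek}(S,\ell)=L\int_{B_\ell}\tau_{ek}(S,t)\,dt.$$
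Let $\bar Y=E[Y_{e,\ell}\mid\mathcal H_{t_\ell}]$. It equals $L$ times the conditional mean of the integral of $\lambda_e$ over $B_\ell$, stopped at the first event of $e$. Hence $0\le\bar Y\le b$ and
$$\Big|\bar Y-L\int_{B_\ell}E[\lambda_e(t)\mid\mathcal H_{t_\ell}]\,dt\Big|\le b^2\delta. \tag{6}$$

We have $|Z_k|\le n_k+b$. For $t\in B_\ell$, we also have $E|Z_k(t)-Z_k(t_\ell)|\le2b(\beta+1)\delta$. Given $\mathcal H_{t_\ell}$, a label of $S$ occurs in $B_\ell$ with probability at most $db\delta$, and otherwise $|W_S(t)-W_S(t_\ell)|\le\kappa db\delta$. Together with (6), these bounds give
$$\big|E[W_S(t_\ell)Z_k(t_\ell)Y_{e,\ell}]-\bar\tau_{ek}(S,\ell)\big|\le C\delta.$$

At time $t_\ell$, we have $E|\hat Z_k-Z_k|\le H_\ell$. Both weights lie in $(0,\kappa]$, and the fitted rates are predictable with values in $[a,b]$. Thus
$$E|\hat W_S-W_S|\le\kappa E|\log\hat W_S-\log W_S|\le\kappa d(1+b/a)H_\ell.$$
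For an integer $R\ge1$, let $\pi_R=E[(V+b)\mathbf 1\{V>R\}]$. Splitting on whether $n_k\le R$ gives
$$E|\hat W_S\hat Z_k-W_SZ_k|\le\kappa H_\ell+(R+b)E|\hat W_S-W_S|+\kappa\pi_R.$$
Using $\bar Y\le b$ and Step 1, we conclude that
$$|\hat\tau_{ek}(S,\ell)-\bar\tau_{ek}(S,\ell)|\le\Delta_\ell:=C(RH_\ell+\pi_R+\delta). \tag{7}$$

*Step 3: the pool.* Suppose that $k\notin S\cup\mathrm{Top}(S)$. By (7), each of the $L$ labels $j\in\mathrm{Top}(S)$ has $|\bar\tau_{ej}|\ge|\bar\tau_{ek}|-2\Delta_\ell$. Proposition 1(a) then gives
$$|\bar\tau_{ek}(S,\ell)|\le b^2d\kappa\delta+2\Delta_\ell. \tag{8}$$

If $\mathrm{Pa}(e)\subseteq\mathcal C_d$, put $K=\emptyset$. Otherwise choose $S$ and $K$ as follows.

- In case (i), put $S=\emptyset$ and $K=\mathrm{Pa}(e)\setminus\mathcal C_1$.
- In case (ii), the increasing sets $S_i=\mathcal C_i\cap\mathrm{Pa}(e)$ satisfy $|S_d|<d$, so $S_{i+1}=S_i$ for some $i<d$. Put $S=S_i$ and $K=\mathrm{Pa}(e)\setminus S_i$.

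In both cases $K$ is disjoint from $S\cup\mathrm{Top}(S)$, and $\mathrm{Pa}(e)\setminus K\subseteq\mathcal C_d$. Average Proposition 1(b) over the bin and apply (8):
$$L\int_{B_\ell}E|f_e(t,N)-f_e(t,N^{-K})|\,dt\le C\Delta_\ell. \tag{9}$$
This also holds trivially when $K=\emptyset$.

*Step 4: the fit.* Let $\omega_{e,\ell}=L\int_{B_\ell}\|f_e(t,\cdot)-f_e^L(t,\cdot)\|_b\,dt$, so that $\delta\sum_\ell\omega_{e,\ell}\le\omega(L)$. Let $h\in\mathcal F_\ell(\mathcal C_d)$ be the function $x\mapsto f_e^L(t_\ell,x^{-K})$, rounded to the grid. By (9), Lemma 5 and the first bound of Lemma 6,
$$\zeta:=L\int_{B_\ell}E|\lambda_e(t)-h|\,dt\le C\Delta_\ell+\kappa^2\omega_{e,\ell}+b\delta.$$
By (6) and Jensen's inequality, $E|h-\bar Y|\le\zeta+b^2\delta$. Lemma 7 and the triangle inequality give
$$L\int_{B_\ell}E|\hat\lambda_e(t)-\lambda_e(t)|\,dt\le3\zeta+C\delta\le C(RH_\ell+\pi_R+\delta+\omega_{e,\ell}).$$

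*Step 5: accumulation.* Multiply by $\delta$, sum over $\ell<p$, and then maximize over $e$:
$$H_p\le CR\delta\sum_{\ell<p}H_\ell+C\big(\pi_R+\delta+\omega(L)\big).$$
The discrete Gronwall inequality gives
$$H_L\le C\exp(CR)\big(\pi_R+\delta+\omega(L)\big).$$
The Poisson tail $\pi_R$ decays faster than every exponential in $R$. Choosing first $R$ and then $L$, we can make $H_L$ as small as we wish, independently of $M$.

*Step 6: pruning.* At each time, $\hat f_e-f_e$ depends on at most $2d$ labels. Lemma 5 gives $\int_0^1\|\hat f_e-f_e\|_a\,dt\le\kappa^2H_L$. By Lemma 6, for every $k$,
$$|I_k(\hat f_e)-I_k(f_e)|\le(1+\kappa)\kappa^2H_L.$$
Choose $L$ to make this less than $\varepsilon/2$. Since $I_k(f_e)$ is zero for non-parents and at least $\varepsilon$ for parents, the returned graph is correct.

*Step 7: cost.* One pass through the data gives the bin counts and the exponential sums at the times $t_\ell$. For each $e$ and $\ell$, Algorithm 1 computes at most $C_LM$ scores, each at cost $C_Ln$. Solving (2) by enumeration costs $C_Ln$. Finally, $I_k(\hat f_e)$ is a sum of at most $C_L$ terms, and it vanishes for all but $dL$ labels. The total is at most $C_LM^2n$. ■

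### A.4 Proof of Theorem 3

**Proof** Fix $L$ and an integer $R\ge1$, both chosen below. Put $\eta=\delta+\omega(L)$, and assume $\eta\le1$. For integers $R<i\le T-1$, let $Y_{e,i}$ be $L^2$ times the indicator that $e$ occurs in $[i,i+\delta^2)$. Let $n_k(X_i)$ count the events of $k$ in $X_i$.

The pool $\mathcal C$ for $e$ consists of the $L$ labels with the largest empirical covariance between $n_k(X_i)$ and $Y_{e,i}$, or of all labels if $M<L$. We apply (2) to the pairs $(X_i,Y_{e,i})$ with the family $\mathcal F_L(\mathcal C)$, and prune at $\varepsilon/2$. The cost is at most $C_LM^2T$.

*Step 1: concentration.* For each $i$, build two processes from the same noise as $N$. On $[i-R-1,i-R)$, the process $N^-$ rejects every noise point and $N^+$ accepts every one. Afterwards both follow the model. By monotonicity, $N^-\subseteq N\subseteq N^+$ from time $i-R-1$ on.

Let $v(t)=\max_eE[\lambda^+_e(t)-\lambda^-_e(t)]\le b$. The bound on row sums gives $v(t)\le\rho\sup_{[t-1,t)}v$ for $t\ge i-R$. Thus $v\le b\rho^R$ on $[i-1,\infty)$. For a given label, $N^+$ and $N^-$ differ in $[i-1,i+1)$ with probability at most $2b\rho^R$.

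Each statistic that might be averaged involves at most $3d+1$ labels. It is bounded by $C_L(1+V_i)$, where $V_i$ counts the noise points of one label in $[i-1,i)$. Evaluating it on $N^-$ instead of $N$ changes it by at most
$$2C_L(1+V_i)\,\mathbf 1\{N^+\ne N^-\text{ on these labels in }[i-1,i+1)\}.$$
By Cauchy–Schwarz, this bound has mean at most $C_L\rho^{R/2}$. Given $L$, choose $R$ to make that mean at most $\delta/3$.

Both this bound and the statistic on $N^-$ depend only on the noise in $[i-R-1,i+1)$. Along each residue class of $i$ modulo $R+2$, they form i.i.d. sequences. Moreover, $(X_i,Y_{e,i})$ computed from $N^-$ has the law of $(X_R,Y_{e,R})$ computed from $N$. Apply Bernstein's inequality and a union bound. If $T/\log(M/\alpha)$ exceeds a constant depending on $L$ and $R$, then with probability at least $1-\alpha$ every average is within $\delta$ of its mean under that law.

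*Step 2: covariances.* Let $F(\xi)=f_e(X_R)$ and $c_k=\operatorname{Cov}(n_k(X_R),F)$. For square-integrable functions of $\xi$, Last and Penrose (2011) prove the identity
$$\operatorname{Cov}(F,F')=\int E\big[E(D_zF\mid\mathcal H_s)\,E(D_zF'\mid\mathcal H_s)\big]\,dz,$$
where $s$ is the time of $z$. For $F'=n_k(X_R)$, all these differences are nonnegative.

Consider a noise point of label $k$ added in $[R-1,R)$. If it is accepted, it raises $n_k(X_R)$ by at least one. If it is rejected, it leaves $F$ unchanged. Acceptance is $\mathcal H_s$-measurable. So $c_k$ is at least the integral of $E[D_zF]$ over these points. Applying Lemma 6 as in case (i) of Proposition 1, we get
$$E|f_e(X_R)-f_e(X_R^{-K})|\le\kappa\sum_{k\in K}c_k\qquad\text{for }K\subseteq\mathrm{Pa}(e). \tag{10}$$

Now force an event $(j,s)$. Let $m_k(t)$ be the resulting mean increase of $\lambda_k(t)$ given $\mathcal H_s$. Extending $\phi$ by zero beyond lag one, we have
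$$m_k(t)\le\phi_{kj}(t-s)+\sum_l\int_s^t\phi_{kl}(t-r)m_l(r)\,dr.$$
Since $m_k\le b$ and $\rho<1$, iteration gives $m_k(t)\le\Psi_{kj}(t-s)$, where $\Psi=\sum_{p\ge1}\phi^{*p}$ is the sum of the matrix convolution powers. The row and column sums of $\int\Psi$ are at most $\rho/(1-\rho)$.

By the column sums, one added noise point creates at most $1/(1-\rho)$ events in conditional mean. By the row sums, $\int E[D_zF]\,dz\le b\rho/(1-\rho)$. The covariance identity therefore gives
$$c_k\ge0,\qquad\sum_kc_k\le b\rho/(1-\rho)^2. \tag{11}$$

*Step 3: recovery.* For $t\in[R,R+\delta^2)$, the parent occupancies of $X_t$ and $X_R$ agree unless a parent event falls within $\delta^2$ of one of $L+1$ bin boundaries. This has probability at most $C\delta$. Assumption 2 and Lemma 5 give $E|\lambda_e(t)-F|\le C\eta$. As in (6), the conditional mean $\bar Y=E[Y_{e,R}\mid\mathcal H_R]$ lies in $[0,b]$ and satisfies $E|\bar Y-F|\le C\eta$.

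By Cauchy–Schwarz and Step 1, each empirical covariance is within $C\sqrt\eta$ of $c_k$. The argument for (8), now using (11), shows that $c_k\le C\sqrt\eta$ outside the pool. Take $K=\mathrm{Pa}(e)\setminus\mathcal C$, and let $h$ be $x\mapsto f_e^L(x^{-K})$ rounded to the grid. By (10) and Lemmas 5 and 6, $E|h(X_R)-F|\le C\sqrt\eta$. Lemma 7 gives the same bound for $\hat g$.

As in Step 6 of Section A.3, $|I_k(\hat g)-I_k(f_e)|\le C\sqrt\eta$ for every $k$. The constant depends on neither $L$ nor $R$, so this is less than $\varepsilon/2$ for large $L$. ■

### A.5 Proof of Theorem 4

**Proof** Assumption 1 holds with $a=\mu(1-\theta)$ and $b=\mu(1+\theta)$. Assumption 2 and condition (1) hold because (3) is a window model. For $t>w$, deleting any one parent changes the gated parity with positive probability under $\Pi_a$. This probability does not depend on $m$, which gives Assumption 3. One event changes a rate by at most $2\theta\mu$, so the row and column sums of $\Phi$ are at most $2\theta\mu d$.

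The model can be generated as follows. Draw the input labels and an independent Poisson process $Q$ of rate $2\mu$. The gate $G$ is a function of $Q$ alone. Given these processes, label each point $t$ of $Q$ independently as $e_\pm$ with probability $(1\pm\theta G(t)\prod_{j\in J}z_j(t))/2$. The resulting intensities are (3).

Let $s_1<s_2<\cdots$ be the points of $Q$ at which $G=1$. Each exceeds $w$ and lies more than $w$ after the preceding point of $Q$. So the windows $[s_i-w,s_i)$ are disjoint and lie inside the stream. Since $\exp(-\mu w)=1/2$, the vectors $z(s_i)$ are independent and uniform given $Q$. Together with the signs of the labels at the $s_i$, they are independent noisy parity examples. All other points of $Q$ receive fair labels.

*Part (a).* Omit a label $j\in J$. Given $Q$ and the other inputs, the bits $z_j(s_i)$ are independent and fair. Hence all labels of $Q$ are independent and fair, and the claim follows from Poisson thinning.

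*Part (b).* Draw $Q$, and use one parity example $(z,y)$ for each $s_i$. Give $s_i$ the label with sign $y$. In $[s_i-w,s_i)$, leave label $j$ empty if $z_j=1$, and otherwise draw a Poisson process of rate $\mu$ conditioned to be nonempty. Elsewhere, draw the inputs as Poisson processes and label the points of $Q$ fairly. This reproduces the law of the model without using $J$. It needs at most $T/w=3T$ examples and $O(MT)$ expected operations. The parents of $e_+$ among $1,\dots,m$ are exactly $J$, so a graph learner solves the parity problem. ■

For a proximal GEM, let $G(t)$ instead indicate that neither $e_+$ nor $e_-$ occurs in $[t-w,t)$. In a single stream, only the first point of $Q$ can have $G=1$ before time $w$. If it does, draw the inputs up to that point directly, and run the learner once for each of its two possible labels. Couple these runs with a true stream, which equals one of the two. Then $J$ is among the two answers with at least the learner's success probability, and further parity examples select the correct one with high probability.
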